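# Statistical Compressive Sensing of Gaussian Mixture Models in General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical compressive sensing (SCS) samples a Gaussian signal without knowing its covariance, and aims at an average error comparable to that of the best $k$ measurements designed for that covariance. The error norms that allow this with dimension-free constants are shown to be exactly those that embed linearly into $L_{1/2}$ with bounded distortion. Consider a norm of distortion $D$, and a mixture of $J$ Gaussians known to the decoder only. Once $M$ exceeds a constant times $k+\log J$, $M$ noiseless measurements with independent stable rows come within a factor $1+O(D\sqrt{(k+\log J)/M})$ of this benchmark. Conversely, if any encoder, even an adaptive one, achieves a factor $C$ with $M$ measurements for all single Gaussians and $k=1$, then $D=O((C+1)M)$. Each bound is attained by some norms, up to absolute constants. For a single Gaussian in dimension $N\ge4k$, a constant factor in the $\ell_1$ norm of a fixed basis takes $O(k)$ Cauchy rows, but $\Omega(\sqrt{kN})$ standard Gaussian rows. In $\ell_p$, $2<p<\infty$, it takes $\Theta_p(k^{2/p}N^{1-2/p})$ measurements, with or without adaptivity.

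**Keywords:** compressive sensing, Gaussian mixture models, instance optimality, embeddings of normed spaces

## 1. Introduction

Compressive sensing recovers a signal $x\in\mathbb R^N$ from $M\ll N$ linear measurements $y=\Phi x$. A sensing matrix and a decoder are instance optimal when their error is within a constant factor of the best $k$-term approximation error [2]. In the statistical compressive sensing (SCS) of Yu and Sapiro [1], the signal is drawn from a Gaussian or from a Gaussian mixture model (GMM), and both errors are averaged. The Gaussian that produced the signal is unknown at acquisition, so one law for $\Phi$ has to serve every covariance.

Yu and Sapiro define instance optimality in expectation for an arbitrary norm. They analyze it for the mean square error, and for the $\ell_1$ error in the principal component basis of the signal. Many errors of interest, such as the absolute error of the pixels, are of neither kind. This paper asks *which norms allow SCS at all*, when $\Phi$ may be designed for the norm but not for the signal.

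The answer depends on one number. For $X=(\mathbb R^N,\|\cdot\|)$, let $D(X)$ be the infimum of all $D$ for which some random vector $\theta\in\mathbb R^N$ satisfies
$$
\|u\|\le\big(\mathbb E|\langle\theta,u\rangle|^{1/2}\big)^2\le D\|u\|,\qquad\forall u\in\mathbb R^N.\tag{1}
$$
This is the least distortion of a linear embedding of $X$ into $L_{1/2}$. It equals 1 for subspaces of $\ell_p$, $1\le p\le2$, as a $p$-stable $\theta$ shows. It is at most $\sqrt N$ by John's theorem.

Let $C$ be the best instance optimality constant for $M$ noiseless measurements of mixtures of $J$ Gaussians. The decoder knows the mixture, and the benchmark is the best $k$ measurements designed for the signal's own component. The main result is that, for an absolute constant $A$,
$$
\frac{D(X)}{2200\,M}-1\;\le\;C\;\le\;1+A\,D(X)\sqrt{\frac{k+\log J}{M}}.\tag{2}
$$
The right inequality requires $M\ge A(k+\log J)$. The left one holds for all $M$, even if each row may depend on the previous measurements.

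For one Gaussian and the mean square error, SCS is equivalent to the randomized SVD, whose constant $1+k/(M-k-1)$ [3] is sharp [4]. Random Euclidean sections of ellipsoids are studied in [5]. Outside the Euclidean case, the closest upper bounds come from sketching with stable matrices [6]. Median estimators with $O(k\log k)$ Cauchy rows preserve the $\ell_1$ norm on a $k$-dimensional subspace with constant probability [7, 8]. Backurs et al. [7] treat sparse recovery in any norm that has a linear sketch. Their approximation factor is at least the distortion of the sketch, and they suggest that some form of sketchability may be necessary. In the Gaussian setting, (2) gives a factor tending to one for every distortion, and proves a necessity statement of this kind.

The closest converse is due to Andoni, Krauthgamer and Razenshteyn [9]. They show that a norm that can be estimated within a factor $C$ from sketches of $s$ bits embeds into $\ell_p$, for fixed $p\in(2/3,1)$, with distortion $O(sC)$. Their theorem does not apply directly to SCS, where the measurements are exact real numbers, no norm is estimated, and the decoder is given the covariance. The proof below shares a convex duality step with theirs, but uses no communication complexity.

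Section 2 recalls the optimal decoder and defines the constants. Section 3 shows on an example that Gaussian matrices are not enough. Section 4 proves the upper bound for one Gaussian, along the route of [1, 2], from random matrices to the null space and then to instance optimality. Section 5 proves the converse, and Section 6 extends the upper bound to GMMs. Section 7 shows that both sides of (2) are tight, and treats the $\ell_p$ and nuclear norms.

Throughout, $1\le k<N$, $|\cdot|$ is the Euclidean norm, $g$ is a standard Gaussian scalar or vector, and $\gamma=\sqrt{2/\pi}$. Signal covariances have full rank, while auxiliary covariances may be singular. The letters $A$ and $c$ denote positive absolute constants that may change from line to line. They have not been optimized.

## 2. Optimal Decoder in a General Norm

For a positive semidefinite matrix $W$, define
$$
\ell(W)=\mathbb E\|W^{1/2}g\|,\qquad\mathcal E(W)=\{W^{1/2}z:|z|\le1\}.
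$$
Both increase with $W$ and are subadditive, the ellipsoids in the sense of Minkowski sums. Since $u\in\mathcal E(W)$ means $uu^T\preceq W$,
$$
\gamma\|u\|\le\ell(W),\qquad\forall u\in\mathcal E(W).\tag{3}
$$
Let $\Sigma(S,\Phi)=S-S\Phi^T(\Phi S\Phi^T)^+\Phi S$. If $S=UU^T$, this equals $U\Pi U^T$, with $\Pi$ the orthogonal projector onto $\mathrm{Null}(\Phi U)$. Hence
$$
\mathcal E(\Sigma(S,\Phi))=\mathcal E(S)\cap\mathrm{Null}(\Phi),\tag{4}
$$
and $\Sigma(S,\Phi)$ increases with $S$.

**Definition 1.** An *adaptive encoder* draws a seed $\omega$ independent of $x$, and measures $y_m=\langle\phi_m,x\rangle$ for $m=1,\dots,M$. The row $\phi_m$ is a measurable function of $(\omega,y_1,\dots,y_{m-1})$. The rows form the matrix $\Phi=\Phi(\omega,y)$. The encoder is *non-adaptive* if $\Phi$ depends only on $\omega$. A decoder receives $\omega$, $y$ and the law of $x$.

In lower bounds with $M\le N$, the rows may be assumed linearly independent. Indeed, a row in the span of those already measured has a known outcome, and can be replaced by a coordinate vector outside that span.

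The following facts are classical in average-case recovery [10].

**Theorem 1.** *Let $x\sim\mathcal N(0,S)$ be sensed by an adaptive encoder. Given $(\omega,y)$, the signal is Gaussian with mean $S\Phi^T(\Phi S\Phi^T)^+y$ and covariance $\Sigma(S,\Phi)$. This mean is an optimal decoder in every norm, with average error $\mathbb E\,\ell(\Sigma(S,\Phi))$. If the rows are linearly independent, the density of $y$ given $\omega$ is the $\mathcal N(0,\Phi S\Phi^T)$ density at $y$, with $\Phi=\Phi(\omega,y)$.*

The formulas follow by conditioning on one measurement at a time, since $\phi_m$ is fixed before $y_m$ is observed. Optimality follows from the symmetry of the posterior and the convexity of the norm.

A general norm does not single out principal components, so the benchmark is defined intrinsically.

**Definition 2.** The *best $k$-term error* of $S$ is
$$
\sigma_k(S)=\min\{\ell(W):0\preceq W\preceq S,\ \operatorname{rank}(S-W)\le k\}.
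$$
An encoder is *instance optimal in expectation* of order $(k,J)$ with constant $C$ if every mixture $x\sim\sum_{j\le J}\alpha_j\mathcal N(\mu_j,S_j)$ has a decoder $\hat x$ with
$$
\mathbb E\|x-\hat x\|\le C\sum_j\alpha_j\,\sigma_k(S_j).
$$
The infimum of such $C$ is denoted $C_X(k,J,M)$ for non-adaptive encoders with $M$ measurements, and $C^{\rm ad}_X(k,J,M)$ for adaptive ones.

The number $\sigma_k(S)$ is the error of the best $k$-row matrix designed for $S$. On one hand, each such matrix $\Psi$ gives an admissible $W=\Sigma(S,\Psi)$. On the other hand, for an admissible $W$, the matrix $S^{-1/2}(S-W)S^{-1/2}$ is dominated by the projector onto its range. Measuring this projection of $S^{-1/2}x$ leaves a covariance at most $W$. In particular, $\sigma_k(S)$ never exceeds the principal component truncation error used in [1].

The lower bounds rest on the effect of adding one direction to a covariance. Let $\mathbb E_S$ and $\mathbb P_S$ refer to the law of $(\omega,y)$ when $x\sim\mathcal N(0,S)$. For $W\succ0$ and $\Phi$ with independent rows, define the Euclidean seminorm
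$$
q_W(a)=|(\Phi W\Phi^T)^{-1/2}\Phi a|.
$$

**Lemma 1.** *Let $q=q_W(a)$ and $h=a-W\Phi^T(\Phi W\Phi^T)^{-1}\Phi a$. Then:*

(a) $q_{W+aa^T}(a)^2=q^2/(1+q^2)$.

(b) $\Sigma(W+aa^T,\Phi)=\Sigma(W,\Phi)+hh^T/(1+q^2)$, *and* $\gamma\|a-h\|\le q\,\ell(W)$.

(c) $\mathbb E_{W+aa^T}[\psi]\ge\mathbb E_W[\psi\,(1+q^2)^{-1/2}]$ *for every function* $\psi(\omega,y)\ge0$.

(d) *If* $\sum_ia_ia_i^T\preceq W$, *then* $\sum_iq_W(a_i)^2\le M$.

*Proof.* Part (a) is the Sherman–Morrison formula, and (d) follows by taking a trace.

For (b), fix $\Phi$, write $x=w+ga$ with $w\sim\mathcal N(0,W)$ independent of $g$, and let $\Delta=W\Phi^T(\Phi W\Phi^T)^{-1}$. Then $x-\Delta y=(w-\Delta\Phi w)+gh$. The first term has covariance $\Sigma(W,\Phi)$ and is independent of $(g,y)$. The variance of $g$ given $y$ is $1/(1+q^2)$. The inequality follows from (3), since $a-h\in q\,\mathcal E(W)$.

For (c), compare the two densities of Theorem 1 at the same $(\omega,y)$. Adding $aa^T$ multiplies $\det(\Phi W\Phi^T)$ by $1+q^2$, and does not increase $y^T(\Phi W\Phi^T)^{-1}y$. ∎

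## 3. Gaussian Matrices in the $\ell_1$ Norm: A First Example

Gaussian matrices are invariant under rotations, but the $\ell_1$ norm is not. The next proposition shows that this matters when the basis of the norm is not the principal component basis. The signal is piecewise constant, with a few noisy pixels.

**Proposition 1.** *Let $X=\ell_1^N$, let $N\ge2(k+2M+1)$, and let $\Phi$ have independent standard Gaussian entries. For some $S$, every decoder has average error at least $\frac{\sqrt{kN}}{9M}\sigma_k(S)$.*

*Proof.* Let $w$ be standard Gaussian on $r=2M+1$ coordinates and zero elsewhere. Among the other coordinates, choose $k$ disjoint blocks of length $b=\lfloor(N-r)/k\rfloor\ge N/(4k)$. Let $v_l$ be their indicators divided by $\sqrt b$. Take $x=w+\sum_l\beta_lv_l$, with independent $\beta_l\sim\mathcal N(0,4)$. Then $\sigma_k\le\gamma r$.

Let $G$ be the $M\times r$ submatrix of $\Phi$ on the noisy coordinates. Even given the other coefficients, $\beta_l$ has posterior variance $(1/4+q^2)^{-1}$, where $q^2=(\Phi v_l)^T(GG^T)^{-1}\Phi v_l$. The inverse Wishart formula gives $\mathbb Eq^2=M/(r-M-1)=1$. By Jensen's inequality, the average $\ell_1$ error on each block is at least $\gamma\sqrt{b/2}$.

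The ratio of the error to $\sigma_k$ is thus at least $k\sqrt{b/2}/r>\sqrt{kN}/(9M)$. Adding a small multiple of the identity gives the covariance full rank. ∎

For $k\le N/4$, a bounded constant therefore requires $\Omega(\sqrt{kN})$ Gaussian rows. The next section shows that $O(k)$ rows suffice when their law is matched to the norm.

## 4. Performance Bounds for a Single Gaussian

### 4.1. From Null Space Radius to Instance Optimality

The role of the null space property of [1, 2] is played here by the following quantity.

**Definition 3.** For a subspace $V$ and $W\succeq0$, the *null space radius* of $\Phi$ is
$$
R(V,W,\Phi)=\sup\{\|h\|:h\in(V+\mathcal E(W))\cap\mathrm{Null}(\Phi)\}.
$$

Note that $R(V,t^2W,\Phi)=tR(V,W,\Phi)$ for $t>0$.

**Theorem 2.** *Let $0\preceq W\preceq S$, and let $V=\operatorname{range}(S-W)$ have dimension at most $k$. Then $\Sigma(S,\Phi)=\Sigma(W,\Phi)+\Gamma$, with $\Gamma\succeq0$ of rank at most $k$. All vectors of $\mathcal E(\Sigma(S,\Phi))$, and hence of $\mathcal E(\Gamma)$, have norm at most $R(V,W,\Phi)$. Moreover,*
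$$
\ell(\Sigma(S,\Phi))\le\ell(W)+\sqrt k\,R(V,W,\Phi).
$$

*Proof.* Write $S-W=QQ^T$, where $Q$ has $k$ columns, and let $U=[W^{1/2},Q]$. The space $\mathrm{Null}(\Phi W^{1/2})\times\{0\}$ has codimension at most $k$ in $\mathrm{Null}(\Phi U)$. Splitting the projector $\Pi$ accordingly gives the decomposition. The bound on the ellipsoid follows from (4) and $\mathcal E(S)\subseteq V+\mathcal E(W)$.

Finally, write $\Gamma=BB^T$, where $B$ has $k$ columns. Then $\ell(\Gamma)=\mathbb E\|Bg\|\le R\,\mathbb E|g|\le\sqrt kR$, while $\ell(\Sigma(W,\Phi))\le\ell(W)$. ∎

### 4.2. From Regular Rows to Null Space Radius

A restricted isometry property is not needed. Two weak conditions on a single row are enough, in the spirit of the small-ball method [11].

**Definition 4.** A random vector $\phi\in\mathbb R^N$ is *$D$-regular* for $X$ if, for all $u\ne0$ and $\epsilon>0$,
$$
\mathbb P(|\langle\phi,u\rangle|\le\epsilon\|u\|)\le\epsilon,\qquad\mathbb E|\langle\phi,u\rangle|^{1/4}\le(D\|u\|)^{1/4}.\tag{5}
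$$

In the rest of this subsection, $\Phi$ has $M$ independent rows $\phi_i$ with the same $D$-regular law. Let $\operatorname{med}(\Phi v)$ be the $\lceil M/2\rceil$-th smallest of the numbers $|\langle\phi_i,v\rangle|$. The next lemma is a one-sided version of the median embeddings of [7, 8], with a tail strong enough to take expectations.

**Lemma 2.** *Let $V'$ be a subspace of dimension $d\le M/4$, and let $L=\inf\{\operatorname{med}(\Phi v):v\in V',\|v\|=1\}$. Then $\mathbb P(L<\epsilon)\le(256\epsilon)^{M/4}$ for $0<\epsilon\le1$.*

*Proof.* By (5), almost surely any $d$ rows are linearly independent on $V'$. Suppose $L<\epsilon$. For some set $I$ of $\lceil M/2\rceil$ rows, the bounded polytope
$$
\{v\in V':|\langle\phi_i,v\rangle|\le1,\ i\in I\}
$$
then contains a point of norm greater than $1/\epsilon$. By convexity it has a vertex $v^*$ with $\|v^*\|>1/\epsilon$. This vertex solves $\langle\phi_i,v^*\rangle=\pm1$ for $i$ in a set $I_0\subseteq I$ of size $d$.

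There are at most $4^M$ choices of $I$, $I_0$ and the signs. Fix one, and condition on the rows in $I_0$, which determine $v^*$. If $\|v^*\|>1/\epsilon$, each of the at least $M/4$ rows in $I\setminus I_0$ satisfies its constraint with probability at most $\epsilon$, independently of the others. The union bound gives $4^M\epsilon^{M/4}$. ∎

The radius is now bounded for several models at once, as mixtures will require.

**Theorem 3.** *For $j\le J$, let $\dim V_j\le k$ and $\ell(W_j)\le1$. If $M\ge A(k+\log J)$, then*
$$
\mathbb E\max_{j\le J}R(V_j,W_j,\Phi)\le\frac{AD}{\sqrt M}.
$$

*Proof.* Fix $j$ and omit it from the notation. Let $B=W^{1/2}$. For a row $\phi$, write $B\phi=F\xi$, where $F=|B\phi|$, and $\xi=0$ if $F=0$. Applying (5) to $u=Bg$ gives $\mathbb EF^{1/4}\cdot\mathbb E|g_1|^{1/4}\le D^{1/4}$. Since $\mathbb E|g_1|^{1/4}\ge1/2$,
$$
\mathbb P(F>tD)\le2t^{-1/4}.\tag{6}
$$

*Step 1: splitting the ellipsoid.* The matrix $\mathbb E\xi\xi^T$ has trace at most 1. Let $H$ be the orthogonal complement of its $\min(N,\lfloor M/8\rfloor)$ leading eigenvectors, and let $H_1$ be the Euclidean unit ball of $H$. Then
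$$
\mathbb E\langle\xi,z\rangle^2\le8/M,\qquad\forall z\in H_1.\tag{7}
$$
The space $V'=V+BH^\perp$ has dimension at most $M/4$. Every vector of $V+\mathcal E(W)$ has the form $v+Bz$, with $v\in V'$ and $z\in H_1$.

Fix $z\in H_1$ with $Bz\neq0$. By (5), (6) and (7), the three inequalities
$$
|\langle\phi,Bz\rangle|>\tfrac12\|Bz\|,\qquad F\le2^{16}D,\qquad|\langle\xi,z\rangle|\le8/\sqrt M
$$
fail with probabilities at most $1/2$, $1/8$ and $1/8$. They therefore hold together for some $\phi$. As $\langle\phi,Bz\rangle=F\langle\xi,z\rangle$, this gives $\|Bz\|\le2^{20}D/\sqrt M$.

*Step 2: one good row.* Take $L$ from Lemma 2 for the space $V'$. Let $F^*$ be the $\lceil M/8\rceil$-th largest of the $F_i$. Let $Z\le1$ be the supremum over $z\in H_1$ of the $\lceil M/8\rceil$-th largest of the $|\langle\xi_i,z\rangle|$.

Suppose $\Phi(v+Bz)=0$. More than $M/2$ rows have $|\langle\phi_i,v\rangle|\ge L\|v\|$. Fewer than $M/8$ have $F_i>F^*$, and fewer than $M/8$ have $|\langle\xi_i,z\rangle|>Z$. Some row therefore gives $L\|v\|\le F^*Z$, and so
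$$
R(V,W,\Phi)\le\frac{2^{20}D}{\sqrt M}+\frac{F^*Z}{L}.\tag{8}
$$

*Step 3: tails.* By (6) and a union bound over sets of rows,
$$
\mathbb P(F^*>tD)\le(2^{36}/t)^{M/32}.
$$
Let $\varepsilon_i$ be independent random signs. Symmetrization and contraction [12, Lemma 6.3 and Theorem 4.12], together with (7), give
$$
\mathbb E\sup_{z\in H_1}\sum_i|\langle\xi_i,z\rangle|\le\sqrt{8M}+4\,\mathbb E\Big|\sum_i\varepsilon_i\xi_i\Big|\le7\sqrt M.
$$
With $\tau=112/\sqrt M$, the variable $Y=\sup_{z\in H_1}\sum_i\min(1,|\langle\xi_i,z\rangle|/\tau)$ thus has mean at most $M/16$. Changing one row changes $Y$ by at most 1, and $Z>\tau$ implies $Y\ge M/8$. The bounded differences inequality yields
$$
\mathbb P(Z>112/\sqrt M)\le e^{-M/128}.
$$

Now restore $j$, and take a union bound in these two tails and in Lemma 2. When $M\ge A(1+\log J)$, the variables $\max_jF_j^*/D$, $\max_j1/L_j$ and $\sqrt M\max_jZ_j$ have third moments bounded by an absolute constant. For the last one, use $Z_j\le1$ on the exceptional event. Hölder's inequality in (8) completes the proof. ∎

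### 4.3. From Embeddings to Regular Rows

Regular rows are obtained from stable distributions, as in [6].

**Theorem 4.** *Every norm has an $A\,D(X)$-regular random vector.*

*Proof.* Let $\theta$ satisfy (1) with $D\le2D(X)$, and let $\rho(u)$ be the middle term of (1). Let $\zeta$ be the stable variable with characteristic function $e^{-|t|^{1/2}}$. There is a random vector $\phi$ with
$$
\mathbb Ee^{i\langle\phi,u\rangle}=\exp\big(-\mathbb E|\langle\theta,u\rangle|^{1/2}\big).
$$
If $\theta$ takes finitely many values $\theta_l$ with probabilities $p_l$, take $\phi=\sum_lp_l^2\zeta_l\theta_l$, with independent copies $\zeta_l$ of $\zeta$. The general case follows by approximation and Lévy's continuity theorem.

Then $\langle\phi,u\rangle$ has the law of $\rho(u)\zeta$. The density of $\zeta$ is at most $2/\pi$, and $\mathbb E|\zeta|^{1/4}<\infty$. Hence $2\phi$ satisfies (5), with constant $A\,D(X)$. ∎

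For the same reasons, independent Cauchy entries are $A$-regular for $\ell_1$, and independent Gaussian entries are $A$-regular for $\ell_2$. Theorems 1–3 now give the bound for one Gaussian.

**Corollary 1.** *With $M\ge Ak$ independent, identically distributed $D$-regular rows, the linear decoder satisfies*
$$
\mathbb E\|x-\hat x\|\le\big(1+AD\sqrt{k/M}\big)\sigma_k(S)
$$
*for every Gaussian signal with covariance $S$.*

In contrast to Proposition 1, $O(k/\epsilon^2)$ Cauchy rows reach the factor $1+\epsilon$ in $\ell_1$, for $0<\epsilon\le1$, whatever the principal components are.

## 5. From Instance Optimality to Embeddings

This section shows that an instance optimal encoder contains an embedding. The encoder is run on a background Gaussian signal with covariance $W$, and the seminorm $q_W$ records how visible each direction is against that background. Instance optimality makes every direction visible. On the other hand, $M$ measurements cannot make many of the directions that compose the background very visible. The background is built from a Poisson process, as in the series representation of stable laws.

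**Theorem 5.** *Suppose that an adaptive encoder with $M$ measurements is instance optimal in expectation of order $(1,1)$, with constant $C$. Then $D(X)\le2200\,(C+1)M$.*

*Proof.* Since $D(X)\le\sqrt N$, we may assume that $M\le N$ and that the rows are linearly independent.

*Step 1: every direction is visible.* Fix $W\succ0$, and let $a$ satisfy $\gamma\|a\|=4(C+1)\ell(W)$. We have $\sigma_1(W+aa^T)\le\ell(W)$. In the notation of Lemma 1, Theorem 1 and Lemma 1(b, c) give
$$
C\ell(W)\ge\mathbb E_{W+aa^T}\frac{\gamma\|h\|}{\sqrt{1+q^2}}\ge\mathbb E_W\frac{\gamma\|h\|}{1+q^2}.
$$
When $q\le1$, Lemma 1(b) gives $\gamma\|h\|\ge(4C+3)\ell(W)$. Hence $\mathbb P_W(q\le1)\le1/2$. By homogeneity, for every $v\in\mathbb R^N$,
$$
\mathbb E_W\,q_W(v)^{1/2}\ge\frac12\left(\frac{\gamma\|v\|}{4(C+1)\ell(W)}\right)^{1/2}.\tag{9}
$$

*Step 2: a random background.* Let $\mathcal U$ be a finite subset of the unit sphere of $X$ that contains a basis. Let $\nu$ be a probability measure with support $\mathcal U$. Draw a Poisson process of points $(s,u)\in(0,1]\times\mathcal U$ with intensity $Ms^{-3/2}\,ds\,d\nu(u)$. Fix $W_0\succ0$ with $\ell(W_0)\le1$, and set
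$$
W=W_0+\sum_{(s,u)}s^2uu^T.
$$
Since $\mathbb E\sum s=2M$, the series converges almost surely, and $\mathbb E\ell(W)\le1+2\gamma M\le3M$. Define
$$
f(v)=\mathbb E\,\mathbb E_W\,q_W(v)^{1/2},
$$
where the outer expectation is over the Poisson process. By (9) and Jensen's inequality,
$$
f(v)\ge(\beta\|v\|)^{1/2}\quad\forall v,\qquad\text{where }\beta=\frac{\gamma}{48(C+1)M}.\tag{10}
$$

*Step 3: typical directions are not too visible.* By Lemma 1(d), $\sum_{(s,u)}q_W(su)^2\le M$ for every $\Phi$. The Mecke formula [13, Theorem 4.1] expresses the mean of a sum over Poisson points as an integral against the intensity, with the integration point added to the process. Taking expectations, applying this formula and dividing by $M$ gives
$$
1\ge\int\!\!\int_0^1\mathbb E\,\mathbb E_{W+s^2uu^T}\big[q_{W+s^2uu^T}(su)^2\big]\,s^{-3/2}\,ds\,d\nu(u).
$$
Write $q=q_W(u)$, which is finite. By Lemma 1(a, c),
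$$
1\ge\int\mathbb E\,\mathbb E_W\int_0^1\frac{s^2q^2}{(1+s^2q^2)^{3/2}}\,s^{-3/2}\,ds\,d\nu(u).
$$
If $q\ge1$, the part of the inner integral with $s\le1/q$ is at least
$$
2^{-3/2}q^2\int_0^{1/q}s^{1/2}\,ds=\frac{q^{1/2}}{3\sqrt2}.
$$
If $q<1$, then $q^{1/2}<1$. Therefore
$$
\int f\,d\nu\le1+3\sqrt2<5.25.\tag{11}
$$

*Step 4: duality.* Let $\mathcal F$ be the set of finite functions of the form $v\mapsto\mathbb E|\langle\theta,v\rangle|^{1/2}$ that satisfy (10). Mixing the laws of $\theta$ shows that $\mathcal F$ is convex. Its members are subadditive and homogeneous of degree $1/2$.

The function $f$ above has this form, with $\theta$ a constant multiple of $\Phi^T(\Phi W\Phi^T)^{-1/2}g$ for an independent $g$. By (11) it is finite on a basis, and hence everywhere. So $f\in\mathcal F$.

We claim that some member of $\mathcal F$ is at most $5.5$ on all of $\mathcal U$. Otherwise, the separation theorem in $\mathbb R^{\mathcal U}$ gives a probability $\nu_0$ on $\mathcal U$ with $\int f\,d\nu_0\ge5.5$ for all $f\in\mathcal F$. This contradicts (11) for $\nu=0.99\,\nu_0+0.01\,\nu_{\rm unif}$, where $\nu_{\rm unif}$ is uniform on $\mathcal U$.

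Finally, take $\mathcal U$ to be a $1/144$-net of the unit sphere that contains a basis. The supremum $m$ of the resulting $f$ over the sphere is finite and satisfies $m\le5.5+m/12$, so $m\le6$. Thus
$$
\beta\|v\|\le f(v)^2\le36\|v\|,
$$
and $D(X)\le36/\beta\le2200(C+1)M$. ∎

## 6. SCS with GMM in a General Norm

As in [1], the decoder for a mixture computes one linear estimate per Gaussian and then selects one of them. Here the estimates use half of the measurements. The other half makes the selection, by a minimum distance rule of the type used in density estimation [14].

**Theorem 6.** *If $M\ge A(k+\log J)$, a matrix with $M$ independent, identically distributed $D$-regular rows is instance optimal in expectation of order $(k,J)$, with constant*
$$
1+AD\sqrt{(k+\log J)/M}.
$$

*Proof.* Use two disjoint sets of $\lfloor M/2\rfloor$ rows, $\Phi$ and $\Phi'$, with measurements $y$ and $y'$. Let $\hat x_j$ be the posterior mean of $x$ given $y$ under the $j$-th Gaussian, and let $\Sigma_j=\Sigma(S_j,\Phi)$. Let $W_j$ attain $s_j=\sigma_k(S_j)>0$, and let $V_j=\operatorname{range}(S_j-W_j)$.

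*The selection rule.* For each pair $j<l$, set
$$
\delta=\hat x_l-\hat x_j,\qquad T=\Sigma_j/s_j^2+\Sigma_l/s_l^2.
$$
If $\delta=0$, let $b_{jl}=0$. Otherwise $\Phi'\delta\ne0$ almost surely, and we let $b_{jl}$ minimize $b^T\Phi'T\Phi'^Tb$ subject to $\langle b,\Phi'\delta\rangle=\|\delta\|$. Put $b_{lj}=-b_{jl}$ and $b_{jj}=0$, and define
$$
\tau_j=\max_l|\langle b_{jl},y'-\Phi'\hat x_j\rangle|.
$$
The constraint on $b_{jl}$ gives $\|\hat x_l-\hat x_j\|\le\tau_j+\tau_l$. The decoder returns the estimate $\hat x$ whose $\tau$ is smallest. Hence, for every $j$,
$$
\|x-\hat x\|\le\|x-\hat x_j\|+2\tau_j.\tag{12}
$$

*The size of the tests.* Define
$$
r_j=R(V_j,W_j/s_j^2,\Phi),\qquad r_{jl}=R\big(V_j+V_l+\mathbb R\delta,\ W_j/s_j^2+W_l/s_l^2,\ \Phi'\big).
$$
By Theorem 2, all vectors of $\mathcal E(T)$ have norm at most $r_j+r_l$. Since $\Sigma_j\preceq S_j$ and $\Sigma_l\preceq S_l$, we also have
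$$
\mathcal E(T)\subseteq V_j+V_l+\mathcal E(W_j/s_j^2+W_l/s_l^2).
$$
Let $z=T^{1/2}\Phi'^Tb_{jl}$, and suppose $z\neq0$. The Lagrange condition for $b_{jl}$ reads $\Phi'T^{1/2}z=t\,\Phi'\delta$ for a scalar $t$. Pairing it with $b_{jl}$ gives $|z|^2=t\|\delta\|$. As $t\delta-T^{1/2}z\in\mathrm{Null}(\Phi')$,
$$
|z|^2=\|t\delta\|\le\|T^{1/2}z\|+\|t\delta-T^{1/2}z\|\le(r_j+r_l+r_{jl})|z|.
$$
So $|z|\le r_j+r_l+r_{jl}$ in all cases.

*The error.* Suppose that $x$ comes from the $j$-th Gaussian. Given $(\Phi,\Phi',y)$, the vector $x-\hat x_j$ has law $\mathcal N(0,\Sigma_j)$, and $\Sigma_j\preceq s_j^2T$. Each statistic in $\tau_j$ is therefore a centered Gaussian with standard deviation at most $s_j(r_j+r_l+r_{jl})$. Hence
$$
\mathbb E\tau_j\le s_j\sqrt{2\log(2J)}\;\mathbb E\max_l(r_j+r_l+r_{jl}).
$$
Theorem 3 gives $\mathbb E\max_lr_l\le AD/\sqrt M$. Given $(\Phi,y)$, it also applies to the $r_{jl}$, whose subspaces have dimension at most $2k+1$ and whose covariances have $\ell\le2$. Thus
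$$
\mathbb E\tau_j\le ADs_j\sqrt{\log(2J)/M}.
$$
Corollary 1 bounds the first term of (12). Averaging over $j$ finishes the proof. ∎

The constants of Definition 2 do not decrease with $k$ or $J$. Theorems 4, 5 and 6 thus combine into the announced characterization.

**Theorem 7.** *For every norm,*
$$
\frac{D(X)}{2200M}-1\le C_X^{\rm ad}(k,J,M)\le C_X(k,J,M)\le1+A\,D(X)\sqrt{\frac{k+\log J}{M}},
$$
*where the last inequality requires $M\ge A(k+\log J)$. Consequently, the following are equivalent for a family of finite-dimensional normed spaces.*

1. *The distortions $D(X)$ are bounded.*
2. *For some fixed $M$, the constants $C^{\rm ad}_X(1,1,M)$ are bounded.*
3. *There is a $K$ such that $C_X(k,J,M)\le1+\epsilon$ for all $X$ in the family, all $k$ and $J$, all $0<\epsilon\le1$, and all $M\ge K(k+\log J)/\epsilon^2$.*

The weakest form of instance optimality, with adaptivity and an arbitrary constant, thus implies the strongest form without adaptivity.

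## 7. Tightness of the Bounds and Examples

The two sides of Theorem 7 depend differently on $M$. Both behaviors occur, so a bound in terms of $D(X)$ alone cannot close the gap.

Two of the examples use the familiar hard instance of a spike in white noise (compare [4]). Suppose $We_i=e_i$, and let $\lambda_i=q_W(e_i)^2\le1$. Lemma 1(b) with $a=te_i$ has $h_i=t(1-\lambda_i)$, so
$$
\Sigma(W+t^2e_ie_i^T,\Phi)_{ii}\ge\frac{t^2(1-\lambda_i)^2}{1+t^2\lambda_i}.\tag{13}
$$

### 7.1. The Upper Bound

**Proposition 2.** *Let $m=\max(k,\lfloor\log_2J\rfloor)$. Let $X=\ell_4^n(\ell_2^m)$, with $n$ Euclidean blocks of length $m$, so that $N=nm$. Then $D(X)\le n^{1/4}$, and for $M\le N/400$,*
$$
C_X(k,J,M)\ge c\,n^{1/4}\sqrt{(k+\log J)/M}.
$$

*Proof.* The norm is within a factor $n^{1/4}$ of the Euclidean norm, which bounds $D(X)$. Let $t^2=N/(2M)$, so that $t>14$. Given $\Phi$, call $i$ *hidden* if $\lambda_i=q_I(e_i)^2\le t^{-2}$. By Lemma 1(d), at least half of the indices are hidden. Choose a block $K$ uniformly at random, with coordinate projector $P_K$.

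If $m=k$, take $S=I+t^2P_K$. For a hidden $i\in K$, (13) and monotonicity give $\Sigma(S,\Phi)_{ii}\ge t^2/4$.

If $m>k$, take the uniform mixture of the $2^m$ Gaussians $\mathcal N(\mu,I)$, where $\mu$ has entries $\pm t$ on $K$ and zero elsewhere. Even given the other signs, the sign of a hidden $\mu_i$ is guessed wrongly with probability at least $\mathbb P(g>1)>1/7$. The average error on $x_i$ is then at least $t/7-1$.

In both cases, $\mathbb E|x_i-\hat x_i|\ge t/14$ for hidden $i\in K$. Since $\|u\|\ge m^{-1/2}\sum_{i\in K}|u_i|$, the error averaged over $K$ is at least $\sqrt m\,t/28$. The benchmark is at most $\ell(I)\le(3nm^2)^{1/4}$. The ratio is at least $c\,n^{1/4}\sqrt{m/M}$. ∎

### 7.2. The Lower Bound

**Proposition 3.** *Let $X=\ell_\infty^n(\ell_1^n)$, the maximum of the $\ell_1$ norms of $n\ge2$ blocks of length $n$. Then $D(X)\ge cn$, and $C_X(1,1,M)\le A(1+n/M)$ for $M\ge A$.*

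*Proof.* The distortion bound is an argument of Kwapień–Schütt type [15]. Let $\theta$ satisfy (1), and put $b_{ij}=\theta_{ij}^2$. In each block $i$, choose a position $j(i)$ uniformly and independently. Apply (1) and Khintchine's inequality, first to random signs filling one block, and then to random signs at the positions $j(i)$. This gives
$$
\sqrt n\le\mathbb E\Big(\sum_jb_{ij}\Big)^{1/4}\quad\forall i,\qquad\mathbb E\Big(\sum_ib_{ij(i)}\Big)^{1/4}\le A\sqrt D.
$$
For fixed $\theta$ and $s>0$, let $\kappa=\frac1n\sum_{i,j}(1-e^{-sb_{ij}})$. By independence of the positions and subadditivity of $1-e^{-sb}$,
$$
\mathbb E_j\big(1-e^{-s\sum_ib_{ij(i)}}\big)\ge1-e^{-\kappa}\ge\tfrac12\min(1,\kappa)\ge\frac1{2n}\sum_i\big(1-e^{-s\sum_jb_{ij}}\big).
$$
Integration against $s^{-5/4}ds$ turns $1-e^{-sb}$ into a constant times $b^{1/4}$. Averaging over $\theta$ gives $A\sqrt D\ge\sqrt n/2$.

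For the encoder, let $M_0$ be a number of Cauchy rows sufficient for Corollary 1 with $k=1$. Divide the blocks as evenly as possible into $\min(n,\lfloor M/M_0\rfloor)$ groups, and sense each group with $M_0$ Cauchy rows. Each group has at most $A(1+n/M)$ blocks.

Write $x=w+ga$, with $w$ Gaussian, independent of $g$, and $\mathbb E\|w\|=\sigma_1(S)$. If $a=0$, output zero. Otherwise choose a group $G$ with $\|a_G\|_1\ge\|a\|$. Corollary 1 gives an estimate with $\mathbb E\|x_G-\hat x_G\|_1\le A\,\mathbb E\|w_G\|_1$. Set $\hat g=\langle\operatorname{sign}a_G,\hat x_G\rangle/\|a_G\|_1$. Then
$$
\|x-\hat ga\|\le\|w\|+\|x_G-\hat x_G\|_1+\|w_G\|_1.
$$
Since $\|w_G\|_1\le A(1+n/M)\|w\|$, the claim follows. ∎

For this norm and $A\le M\le cn$, the constant $C_X(1,1,M)$ is thus of order $D(X)/M$.

### 7.3. The $\ell_p$ and Nuclear Norms

For $1\le p\le2$, Theorem 7 applies with $D(\ell_p^N)=1$. For $p>2$ the dimension enters, with the exponent $1-2/p$ familiar from norm sketching (see [9]).

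**Proposition 4.** *Let $X=\ell_p^N$ with $2<p<\infty$ and $k\le N/2$, and put $\Lambda=k^{1/p}N^{1/2-1/p}/\sqrt M$. Then*
$$
C_X(k,1,M)\le1+A\sqrt p\,\Lambda\quad(M\ge Ak),\qquad C_X^{\rm ad}(k,1,M)\ge\frac{c\,\Lambda}{\sqrt p}\quad(M\le N/4).
$$

*Proof.* For the upper bound, use a Gaussian matrix, and let $W$ attain $\sigma_k(S)$. Let $R_2$ be the null space radius in the Euclidean norm. Theorem 3, applied to $\ell_2$, gives
$$
\mathbb ER_2\le A\,\mathbb E|W^{1/2}g|/\sqrt M\le AN^{1/2-1/p}\sigma_k(S)/\sqrt M.
$$
The matrix $\Gamma$ of Theorem 2 has rank at most $k$, and $\Gamma\preceq R_2^2I$. Hence
$$
\ell(\Gamma)\le\sqrt p\,\Big(\sum_i\Gamma_{ii}^{p/2}\Big)^{1/p}\le\sqrt p\,k^{1/p}R_2.
$$
Adding $\ell(\Sigma(W,\Phi))\le\sigma_k(S)$ proves the first claim.

For the lower bound, let $t^2=N/(2M)$ and $S=I+t^2P_K$, with $K$ a uniformly random set of $k$ coordinates. Then $\sigma_k(S)\le\ell(I)\le\sqrt p\,N^{1/p}$. Choose $i$ uniformly in $K$, and let $W=S-t^2e_ie_i^T$. By (13) and Lemma 1(c),
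$$
\mathbb E_S\sqrt{\Sigma(S,\Phi)_{ii}}\ge\mathbb E_W\frac{t(1-\lambda_i)}{1+t^2\lambda_i}.
$$
Given $W$, the index $i$ is uniform among $N-k+1$ coordinates, and under $\mathbb P_W$ it is independent of $\Phi$. By Lemma 1(d), the mean of $\lambda_i$ is at most $2M/N=t^{-2}\le1/2$. The fraction above is convex and decreasing in $\lambda_i$, so its mean is at least $t/4$.

Since $\|u\|_p\ge k^{1/p-1}\sum_{i\in K}|u_i|$, the error averaged over $K$ is at least $\gamma k^{1/p}t/4$. Dividing by $\sqrt p\,N^{1/p}$ proves the second claim. ∎

Any fixed constant $C>1$ therefore takes on the order of $k^{2/p}N^{1-2/p}$ measurements, with factors depending only on $p$ and $C$, whether or not the encoder is adaptive.

Finally, the nuclear norm of $n\times n$ matrices does not behave like $\ell_1$. Pisier's argument for $L_1$ [16] carries over to $L_{1/2}$. Apply (1) to a standard Gaussian matrix, whose nuclear norm is of order $n^{3/2}$. Apply it also to $gg'^T$, for independent standard Gaussian vectors $g$ and $g'$, whose nuclear norm is of order $n$. By the equivalence of Gaussian moments, $\mathbb E|\langle\theta,u\rangle|^{1/2}$ is comparable to $\mathbb E\|\theta\|_F^{1/2}$ in both cases. Hence $D(X)\ge c\sqrt n$. By Theorem 5, instance optimality with constant $C$ in the nuclear norm requires $M\ge c\sqrt n/(C+1)$, already for $k=J=1$.

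## References

[1] G. Yu and G. Sapiro. Statistical compressive sensing of Gaussian mixture models. arXiv:1010.4314, 2010. Extended version: arXiv:1101.5785.

[2] A. Cohen, W. Dahmen and R. DeVore. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.* 22, 2009.

[3] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

[4] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[5] A. Hinrichs, D. Krieg, E. Novak, J. Prochno and M. Ullrich. Random sections of ellipsoids and the power of random information. arXiv:1901.06639, 2019.

[6] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM* 53, 2006.

[7] A. Backurs, P. Indyk, E. Price, I. Razenshteyn and D. P. Woodruff. Nearly-optimal bounds for sparse recovery in generic norms, with applications to $k$-median sketching. arXiv:1504.01076, 2015.

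[8] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee and D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. arXiv:1807.06101, 2018.

[9] A. Andoni, R. Krauthgamer and I. Razenshteyn. Sketching and embedding are equivalent for norms. arXiv:1411.2577, 2014.

[10] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[11] S. Mendelson. Learning without concentration. *J. ACM* 62, 2015.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[14] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[15] S. Kwapień and C. Schütt. Some combinatorial and probabilistic inequalities and their application to Banach space theory. *Studia Math.* 82, 1985.

[16] G. Pisier. Some results on Banach spaces without local unconditional structure. *Compositio Math.* 37, 1978.
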